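# Tikhonov Regularized Nonnegative Matrix Factorization Recovers Up to Twice as Many Parts as the Matrix Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine when Tikhonov regularized nonnegative matrix factorization (NMF) finds the true parts of an $M\times N$ matrix that is a sum of $r$ sparse, overlapping, random rank-one parts. The factorization of minimum norm recovers the parts when $r/\min(M,N)$ tends to a limit below $2$, and the constant $2$ is sharp. No sparsity penalty and no knowledge of $r$ is used, and $r$ may exceed both dimensions of the matrix. In a range of densities the recovery is exact. For noisy data we find the critical regularization parameter. Above it, global minimizers consist asymptotically of the true parts with soft-thresholded weights, and below it they contain spurious parts. We also give an L-curve rule that selects a parameter on the correct side without knowing the noise level, the sparsity or $r$.

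## I. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates an $M\times N$ matrix $A$ by $BC$, with $B\in\mathbb R_+^{M\times R}$ and $C\in\mathbb R_+^{R\times N}$. It is used in the hope that the $R$ rank-one terms of $BC$ are the parts from which the data were made [2]. Reasoning by analogy with linear inverse problems, Mirzal [1] argued that Tikhonov regularization should improve NMF, and proposed an algorithm that sets the parameters by the L-curve. With one common parameter $\lambda>0$, the problem is

$$\min_{B,C\ge0}\ J_\lambda(B,C)=\tfrac12\|A-BC\|_F^2+\tfrac\lambda2\big(\|B\|_F^2+\|C\|_F^2\big).\tag{1}$$

If an exact factorization exists, then as $\lambda\to0$ the minimizers accumulate at solutions of

$$\min_{B,C\ge0}\ \tfrac12\big(\|B\|_F^2+\|C\|_F^2\big)\quad\text{s.t. }BC=A.\tag{2}$$

A regularization method is ultimately justified by showing that it finds the true solution. The analysis in [1] concerns stationarity and leaves this question open.

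The standard identifiability results for NMF assume separability [3], [4], or sufficiently scattered factors with $r=\operatorname{rank}A$ [5], [6]. An unknown $r$ is usually handled by adding a special penalty [7], [8]. The closest result on quadratic penalties is due to Dorrell et al. [9], who characterize when a nonnegative affine autoencoder of minimum norm recovers its sources. There the sources are affine functions of the data, so the data dimension limits their number. For unrestricted $R$, the value of (2) is the nonnegative nuclear norm, which Fawzi and Parrilo [10] introduced, together with its dual, to bound the nonnegative rank. Related norms with explicit sparsity constraints are studied in [11].

In this work we answer the question for a random model with $M\le N$ and $r/M\to\rho$.

1. If $\rho<2$, problem (2) recovers the parts asymptotically for every $R\ge r$. If $\rho>2$, the parts have equal strengths and $R$ is unrestricted, it puts a vanishing share of its weight on them (Theorem 1).
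2. In a range of densities, the recovery for $\rho<2$ is exact (Theorem 2).
3. With noise, problem (1) has a sharp critical parameter (Theorem 3). For unit strengths and noise level $\sigma$, recovery holds for $\sigma/\sqrt{2-\rho}<\lambda<1$.
4. A data-driven iteration finds a parameter above the critical one (Theorem 4).

For $1<\rho<2$, the trivial factorization $A=IA$ is exact and has fewer terms than the true one. Thus neither standard NMF nor minimization of the number of terms can identify the parts, while the Tikhonov term does. The results concern global minimizers, and we make no claim about the cost of computing them.

The constant $2$ arises because the positive part of a centered Gaussian carries half of its variance. Montanari and Richard [12] found the same effect in rank-one nonnegative PCA. Our exact recovery proof uses the dual problem of [10] and, as in matrix completion [13], a certificate built from a Neumann series.

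## II. A RANDOM MODEL FOR TIKHONOV REGULARIZED NMF

Let $M\to\infty$ with $M\le N=O(M)$ and $r/M\to\rho\in(0,\infty)$. Fix $\sigma\ge0$, an exponent $0<\zeta<1/2$, and a random variable $g$ with $0<g\le K$ and $\mathbb Eg^2=1$. Put $p=M^{-\zeta}$. The data are

$$A=UDV^T+E=\sum_{l=1}^r d_l\,u_lv_l^T+E,\tag{3}$$

where all entries of $U$, $V$ and $E$ are independent, and:

- an entry of $U$ is zero with probability $1-p$, and otherwise is distributed as $g/\sqrt{pM}$;
- an entry of $V$ is zero with probability $1-p$, and otherwise is distributed as $g/\sqrt{pN}$;
- the entries of $E$ are $\mathcal N(0,\sigma^2/N)$;
- the strengths $d_l\in(0,1]$ are deterministic, and their empirical distribution converges to the law of a positive random variable $d$.

Each entry of $A$ is covered by about $p^2r\to\infty$ parts, so the data are far from separable. For $\sigma>0$, the spectral norm of $E$ has the same order as that of a part of unit strength.

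All statements about (3) hold with probability tending to one. The terms $O(\cdot)$ and $o(\cdot)$ are uniform over the vectors and factorizations considered, and $c$ denotes a positive constant.

A *pair* $(x,y)$ consists of nonnegative unit vectors in $\mathbb R^M$ and $\mathbb R^N$. We write a factorization as $BC=\sum_i w_ix_iy_i^T$, with pairs $(x_i,y_i)$ and *weights* $w_i\ge0$. Then

$$W:=\sum_iw_i\le\tfrac12\big(\|B\|_F^2+\|C\|_F^2\big).$$

Rescaling the terms gives equality, so equality holds at minimizers of (1) and (2).

Let $\hat u_l,\hat v_l$ be $u_l,v_l$ normalized to unit length. A pair is *$\eta$-close* to part $l$ if $\|x-\hat u_l\|\le\eta$ and $\|y-\hat v_l\|\le\eta$. Distinct parts are nearly orthogonal, so for $\eta\le1/2$ there is at most one such $l$. Let $W_l(\eta)$ be the total weight of the terms $\eta$-close to part $l$, and $W_0(\eta)$ the weight of the terms close to no part. A factorization *recovers the parts with weights $d_l^*$* if

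$$W_0(\eta)+\sum_{l=1}^r|W_l(\eta)-d_l^*|=o(M)\quad\text{for every fixed }\eta\in(0,\tfrac12].\tag{4}$$

## III. AN ALGORITHM FOR DETERMINING THE REGULARIZATION PARAMETER

The behavior of (1) is governed by the function

$$q(\lambda)=\sigma^2+\rho\,\mathbb E\min(d,\lambda)^2.$$

For $\sigma>0$, the ratio $q(\lambda)/\lambda^2$ decreases strictly from $\infty$ to $0$. The *critical parameter* $\lambda_c$ is the point where it equals $2$.

We will show that recovery holds for $\lambda>\lambda_c$, and that then $\|A-BC\|_F^2\approx Mq(\lambda)$. So $\lambda$ should exceed $\|A-BC\|_F/\sqrt{2M}$, which is an observable quantity. This leads to the following algorithm.

---

**Algorithm 1** Determination of $\lambda$.

Choose $0<\gamma<\sqrt2$. Let $\bar a$ be the mean entry of $A$, and set $\lambda^{(0)}\leftarrow\|A-\bar a\mathbf 1\mathbf 1^T\|_F/(\gamma\sqrt M)$.

**for** $j=0,1,2,\dots$

$$(B,C)\leftarrow\text{a global minimizer of }J_{\lambda^{(j)}},\qquad \lambda^{(j+1)}\leftarrow\frac{\|A-BC\|_F}{\gamma\sqrt M}.$$

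(The same minimizer is used whenever a value of $\lambda$ repeats.)

---

Where it is differentiable, the L-curve $(W,\|A-BC\|_F)$ has slope $-\lambda/\|A-BC\|_F$. A fixed point is therefore a point of tangency with a line of slope $-1/(\gamma\sqrt M)$. This is the notion of corner of Oraintara et al. [14], taken in linear coordinates. The update itself is that of the square-root and scaled lasso [15], [16], an idea applied to minimum-volume NMF in [17]. Our contribution here is the constant $\sqrt2$ and the recovery guarantee.

## IV. RECOVERY ANALYSIS

We first describe the values that a certain random matrix takes on all pairs. We then show how to read off the weights, and apply both results to (2), to (1) and to Algorithm 1.

### A. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Put

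$$k=p\sqrt{MN},\qquad \tau=p^2M,\qquad L=M^\nu,$$

where the constant $\nu>0$ is so small that $L^{100}\le\min(\tau,1/p)$. Note that $k\ge\sqrt{\tau M}\ge\tau$, $1/k\le p$ and $\tau/k\le p$. In either dimension, let

$$\mathcal K(s)=\{x:\|x\|\le1,\ \|x\|_1^2\le s\}.$$

An event is *overwhelming* if its complement has probability smaller than every power of $1/M$. We write $X\prec b$ if $|X|\le M^\delta b$ is overwhelming for each fixed $\delta>0$.

Besides the scalar inequalities of Chernoff, Hoeffding and Bernstein, we use three standard tools.

- **(T1)** *Talagrand's inequality and Gaussian concentration* [18]. A convex $O(1)$-Lipschitz function $f$ of the entries of $U,V,E$ satisfies $\mathbb P(|f-\mathbb Ef|>t)=O(e^{-ckt^2})$. In particular, $\mathbb Ef=(\mathbb Ef^2)^{1/2}+O(k^{-1/2})$ if $f\ge0$.
- **(T2)** *Maurey's covering bound* [18]. For $s\ge1\ge\delta$, every subset of $\mathcal K(s)$ contains a $\delta$-net of logarithmic size $O(s\delta^{-2}\log M)$.
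- **(T3)** *Matrix Bernstein and Chernoff inequalities* [19], after truncation. Let $X_i$ be independent matrices whose number, size and norm are polynomially bounded, with $\|X_i\|\prec b$. If they are centered and $\|\sum\mathbb EX_iX_i^T\|,\|\sum\mathbb EX_i^TX_i\|\le v$, then $\|\sum X_i\|\prec\sqrt v+b$. If they are positive semidefinite, then $\|\sum X_i\|\prec\|\sum\mathbb EX_i\|+b$.

Let $S_l,T_l$ be the supports of $u_l,v_l$. Let $\mu_u,\mu_v\asymp\sqrt{p/M}$ be the means of the entries of $U,V$, and let $\tilde U,\tilde V$ be the centered matrices. The following events are overwhelming:

- every row and column of $U$ and $V$ has $O(k)$ nonzero entries;
- $|S_l\cap S_j|,|T_l\cap T_j|=O(\tau)$ for $l\ne j$, and each position lies in $O(\tau)$ rectangles $S_l\times T_l$;
- $\|\tilde U\|,\|\tilde V\|,\|E\|=O(1)$.

The first two follow from Chernoff's inequality. The third follows from (T1) and Seginer's theorem [20], which bounds the expected norm of a centered i.i.d. matrix by a constant times its expected largest row and column norms. Bernstein's inequality also gives $\|u_l\|-1,\|v_l\|-1\prec k^{-1/2}$.

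Let $U',V'$ be obtained from $U,V$ by replacing every copy of $g$ by $1$. They also follow the model, and $U\le KU'$, $V\le KV'$.

Given a set $I$ of at most $4L^{15}$ indices and $l\in I$, let $u_l^\circ$ be $u_l$ with its entries in $\bigcup_{j\in I\setminus\{l\}}S_j$ set to zero. These vectors have disjoint supports, $\|u_l^\circ-\hat u_l\|=o(1)$, and

$$\sum_{l\in I}\|u_l^\circ-\tilde u_l\|^2=O(L^{30}p)=o(1).\tag{5}$$

The same notation applies to $V,U',V'$.

### B. The values of the test matrix on pairs

For a deterministic $h\in[0,1]^r$ and a constant $\omega\ge0$, put

$$Z=\tilde U\operatorname{diag}(h)\tilde V^T+\omega E,\qquad Z'=\tilde U'\tilde V'^T,\qquad Q=\lim\big(\|h\|^2/M+\omega^2\sigma^2\big).$$

The limit exists in all our applications, and $\|Z\|,\|Z'\|=O(1)$.

*Lemma 1:* For all $x,y\in\mathcal K(k/L)$,

$$\|(Z^Tx)_+\|^2=\tfrac Q2\|x\|^2+o(1),\qquad \|(Zy)_+\|^2=\tfrac{QM}{2N}\|y\|^2+o(1).$$

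Moreover, $x^TZy=o(1)$ whenever one of $x,y$ is in $\mathcal K(k/L)$ and the other is in $\mathcal K(kL^2)$.

*Proof:* We treat $x\in\mathcal K(k/L)$; the other side is identical up to the variance. By (T2), it suffices to consider an $L^{-1/4}$-net of logarithmic size $O(kL^{-1/2}\log M)$. We apply (T1) with $t=L^{-1/8}$, which permits a union bound over this net.

Fix $x$ and put $z=\operatorname{diag}(h)\tilde U^Tx$. Let $z^\circ$ be its projection onto the cube $[-L/\sqrt k,L/\sqrt k]^r$. Both $\|z\|$ and $\|z-z^\circ\|$ are convex $1$-Lipschitz functions of $U$. The first has mean square $\|h\|^2\|x\|^2/M+o(1)$. The second has mean $o(1)$ by Hoeffding's inequality. Hence

$$\|z-z^\circ\|=o(1),\qquad \|z^\circ\|^2=\|h\|^2\|x\|^2/M+o(1).$$

Condition on such a $U$. The vector $\xi=\tilde Vz^\circ+\omega E^Tx$ is within $o(1)$ of $Z^Tx$. Each $\sqrt N\xi_n$ is centered and has variance $Q\|x\|^2+o(1)$. It is a Gaussian plus independent summands of size $O(\sqrt NL/k)=o(1)$, so its fourth moment is bounded. The central limit theorem gives $\mathbb E\|\xi_+\|^2=Q\|x\|^2/2+o(1)$.

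Bernstein's inequality gives $\|\xi\|_\infty\prec M^{-1/2}$, and so

$$\mathbb E\sup_{y\in\mathcal K(kL^2)}|\xi^Ty|\le L\sqrt k\,\mathbb E\|\xi\|_\infty=o(1).$$

This supremum and $\|\xi_+\|$ are convex $O(1)$-Lipschitz functions of $(V,E)$. Applying (T1) to them completes the proof. ∎

*Lemma 2:* For all $x,y\in\mathcal K(kL^2)$ there is a set $I$ with $|I|\le4L^{15}$ such that

$$x^TZy=\sum_{l\in I}h_la_lb_l+o(1),\qquad x^TZ'y=\sum_{l\in I}a_l'b_l'+o(1),$$

where $a_l=x^Tu_l^\circ$, $b_l=y^Tv_l^\circ$, and $a_l',b_l'$ are defined likewise from $U',V'$.

*Proof:* Split $x=x^{\rm big}+x^{\rm flat}$, where $x^{\rm big}$ contains the entries larger than $\sqrt{L/k}$ in absolute value, and split $y$ likewise. The big parts lie in $\mathcal K(k/L)$. By Lemma 1, removing them changes the left sides by $o(1)$. It also changes the right sides by $o(1)$, because disjointness of the supports gives $\sum_l|\langle x^{\rm big},u_l^\circ\rangle|=O(L^{-1/2})$.

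So assume $\|x\|_\infty,\|y\|_\infty\le\sqrt{L/k}$. For each $I$, both sides are bilinear forms of norm $O(1)$. We may therefore take $x,y$ from $1/L$-nets of logarithmic size $O(kL^4\log M)$.

Fix $x,y$, and put $s_l=x^T\tilde u_l$ and $t_l=y^T\tilde v_l$. These $2r$ variables are independent. With $\beta=\sqrt L/k$, Bernstein's inequality gives

$$\mathbb P(|s_l|>z),\ \mathbb P(|t_l|>z)\le2\exp\{-c\min(Mz^2,z/\beta)\}.$$

The two regimes meet at $\theta=1/(M\beta)=O(L^{-100})$, and $\theta/\beta\ge\tau/L\ge L^{99}$. Write $s=s^0+s^1$, where $s^1$ contains the entries exceeding $\theta$ in absolute value, and likewise $t=t^0+t^1$.

The variables $s_l^0,t_l^0$ are subgaussian at scale $O(M^{-1/2})$, and their means are smaller than every power of $1/M$. By Bernstein's inequality for subexponential variables and the Gaussian tail bound,

$$\Big|\sum_lh_ls_l^0t_l^0\Big|+|x^TEy|\le1/L$$

except with probability $O(e^{-cM/L^2})$. For small $c$, the tail bound also gives $\mathbb Ee^{c|s_l^1|/\beta}\le1+1/M$. Hence $\|s^1\|_1,\|t^1\|_1\le L^7$ except with probability $O(e^{-cL^7/\beta})$. Both failure probabilities are $O(e^{-kL^6})$. These bounds and their primed versions thus hold on the whole nets.

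Let $I$ contain the indices at which $|s_l|$, $|t_l|$ or one of their primed versions exceeds $L^{-8}$. Then $|I|\le4L^{15}$, and

$$\Big|\sum_{l\notin I}h_ls_lt_l\Big|\le L^{-1}+|I|\theta^2+(\|s^1\|_1+\|t^1\|_1)L^{-8}=o(1).$$

By (5) we may replace $s_l,t_l$ by $a_l,b_l$ on $I$. The same argument applies to $Z'$. ∎

We now divide all pairs into three classes.

1. A pair is *spread* if $\|x\|_1\|y\|_1>k\sqrt L$. If $\|A-BC\|_F=O(\sqrt M)$, then
$$\sum_iw_i\|x_i\|_1\|y_i\|_1=\mathbf 1^TBC\mathbf 1=O(kM),\tag{6}$$
so the spread terms have total weight $o(M)$.
2. A pair is *thin* if it is not spread and $x$ or $y$ lies in $\mathcal K(k/L)$. By Lemma 1,
$$x^TZy\le\sqrt{Q/2}+o(1).\tag{7}$$
A thin pair is not $\frac12$-close to any part, since $\|\hat u_l\|_\infty,\|\hat v_l\|_\infty=O(k^{-1/2})$.
3. Every other pair is *regular*. Then $x,y\in\mathcal K(kL^2)$, so Lemma 2 applies. We extend $a,b,a',b'\ge0$ by zero outside $I$. Disjointness of the supports gives
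$$\|a\|,\|b\|\le1+o(1),\qquad x^TZy\le a^Tb+o(1)\le1+o(1),\tag{8}$$
$$a\le Ka',\qquad b\le Kb',\qquad\|a'\|_1\|b'\|_1\le\|x\|_1\|y\|_1/k.\tag{9}$$
Together with (5), it also gives
$$\|x-\tilde Ua\|^2=1-\|a\|^2+o(1),\qquad\|y-\tilde Vb\|^2=1-\|b\|^2+o(1).\tag{10}$$

### C. From matrices to weights

When $r>M$, the map $\Theta\mapsto\tilde U\Theta\tilde V^T$ has a large kernel. The next lemma says that it nevertheless determines sparse matrices approximately. We call an $r\times r$ matrix *sparse* if it has at most $ML^{31}$ nonzero entries.

*Lemma 3:*

(a) For all sparse $\Theta,\Theta'$ of spectral norm $O(1)$,
$$\langle\tilde U\Theta\tilde V^T,\tilde U\Theta'\tilde V^T\rangle=\langle\Theta,\Theta'\rangle+o(M).$$

(b) Let $\Theta$ be sparse and symmetric, with $\|\Theta\|_1=O(M)$ and $\|\tilde U\Theta\tilde V^T\|_*=o(M)$. Then there is a set $H$ of $o(M)$ indices such that $\sum_{l,j\notin H}\Theta_{lj}^2=o(M)$.

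*Proof:* (a) Fix $\Theta$ with $\|\Theta\|\le1$. Apply (T1) to $\|\Theta\tilde V^T\|_F$, and then, given $V$ with $\|\tilde V\|=O(1)$, to $\|\tilde U\Theta\tilde V^T\|_F$. This gives

$$\|\tilde U\Theta\tilde V^T\|_F=\|\Theta\|_F+O(\sqrt M/L),$$

with failure probability $O(e^{-ckM/L^2})$ on the event $\|\tilde V\|=O(1)$. The matrices of norm at most one with at most $2ML^{31}$ nonzero entries have a Frobenius $1$-net of logarithmic size $O(ML^{31}\log M)$. Since $k\ge L^{100}$, a union bound and polarization prove (a).

(b) Let $H(t)$ be the set of rows whose absolute sum exceeds $t$. Let $\Theta_t$ be $\Theta$ with these rows and the corresponding columns set to zero. Then $\|\Theta_t\|\le t$.

Fix $t\ge1$ and an integer $n$. Since $\sum_{j\ge0}2^jt\,|H(2^jt)|\le2\|\Theta\|_1$, some $s\in\{t,2t,\dots,2^nt\}$ satisfies $s|H(s)|=O(M/n)$. The matrix $\Theta-\Theta_s$ has rank at most $2|H(s)|$. Weyl's inequalities for singular values give

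$$\|\tilde U\Theta_s\tilde V^T\|_*\le\|\tilde U\Theta\tilde V^T\|_*+O(s|H(s)|)=o(M)+O(M/n).$$

By (a), $\|\Theta_t\|_F^2=\langle\Theta_s,\Theta_t\rangle\le O(tM/n)+o(M)$. As $n$ is arbitrary, $\|\Theta_t\|_F^2=o(M)$ for each fixed $t$. Let $t\to\infty$ slowly and take $H=H(t)$, which has $O(M/t)$ elements. ∎

### D. The threshold for noise-free data

In this subsection and the next, $\sigma=0$ and $Z=\tilde U\tilde V^T$, so $Q=\rho$. When $\rho<2$, fix $\varepsilon>0$ with $(1+\varepsilon)^2\rho<2$ and define

$$Y_0=Z+\varepsilon\big(Z'-\mathbf 1\mathbf 1^T/k\big).$$

*Lemma 4:* Let $\rho<2$.

(a) Every pair satisfies $x^TY_0y\le1+o(1)$. For each fixed $\eta>0$ there is $\delta>0$ such that $x^TY_0y\le1-\delta$ for all pairs that are not $\eta$-close to a part.

(b) Up to an error with entries $\prec M^{-1/2}$,
$$Y_0\hat v_l=\hat u_l-\varepsilon\langle v_l',\hat v_l\rangle(pM)^{-1/2}\mathbf 1_{S_l^c},$$
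where $\langle v_l',\hat v_l\rangle\ge1/(2K)$. The analogous formula holds for $Y_0^T\hat u_l$.

*Proof:* (a) For spread pairs the value is negative. For thin pairs it is at most $(1+\varepsilon)\sqrt{\rho/2}+o(1)$, by (7) applied to $Z$ and $Z'$. For regular pairs, Lemma 2 and (9) give

$$x^TY_0y\le a^Tb-\varepsilon K^{-2}\sum_{l\ne j}a_lb_j+o(1).$$

This proves the first claim. Suppose that the value exceeds $1-\delta$. Then $a^Tb\ge1-O(\delta)$ and $\|a\|_1\|b\|_1\le1+O(\delta)$. It follows that $\|a-b\|=O(\sqrt\delta)$ and $\|a\|_\infty\ge\|a\|^2/\|a\|_1\ge1-O(\delta)$. So for some $l$, both $x^T\hat u_l$ and $y^T\hat v_l$ are $1-O(\sqrt\delta)$. This proves the second claim.

(b) For $j\ne l$, Bernstein's inequality gives $\tilde v_j^T\hat v_l\prec M^{-1/2}$. A second application, given $V$, shows that the entries of $\sum_{j\ne l}\tilde u_j(\tilde v_j^T\hat v_l)$ are $\prec M^{-1/2}$. The term $j=l$ equals $\hat u_l$ up to entries $\prec1/k+\sqrt{p/M}$. In the same way, $Z'\hat v_l=\langle v_l',\hat v_l\rangle u_l'$ up to the stated error. Finally,

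$$\mathbf 1\mathbf 1^T\hat v_l/k=\langle v_l',\hat v_l\rangle(pM)^{-1/2}\mathbf 1,$$

and the lower bound follows from $v_l'\ge v_l/K$. ∎

*Theorem 1:* Let $\sigma=0$.

(a) If $\rho<2$ and $R\ge r$, every solution of (2) recovers the parts with weights $d_l$.

(b) If $\rho>2$, all $d_l=1$ and $R>MN$, every solution of (2) satisfies
$$W=(\sqrt{2\rho}+o(1))M<r,\qquad\sum_{l=1}^rW_l(\tfrac12)=o(M).$$

*Proof:* (a) By comparison with the true factorization, $W\le\sum d_l+o(M)$. By Lemma 4(b),

$$\sum_iw_ix_i^TY_0y_i=\langle Y_0,A\rangle=\sum_ld_l+o(M).$$

Lemma 4(a) now gives $W=\sum d_l+o(M)$ and $W_0(\eta)=o(M)$ for each fixed $\eta$. This remains true if $\eta\to0$ slowly. For such $\eta$, the matrix $A$ is within $o(M)$ in nuclear norm of both $\tilde U\operatorname{diag}(W_l)\tilde V^T$ and $\tilde UD\tilde V^T$. Lemma 3(b) and the Cauchy–Schwarz inequality give $\sum_{l\notin H}|W_l-d_l|=o(M)$. The totals agree up to $o(M)$ and $\sum_{l\in H}d_l=o(M)$, so (4) follows.

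(b) We construct a cheaper factorization. Bernstein's inequality shows that the entries of $Z$ are $\prec M^{-1/2}$ and its column sums are $\prec1$. It also shows that $A=Z+\mu\mathbf 1\mathbf 1^T$ up to entries $o(M^{-1/2})$, where $\mu=r\mu_u\mu_v\asymp p$. Lemma 1 with $y=\pm e_n$ shows that every column of $Z$ has squared norm $\rho M/N+o(1)$.

Fix such a $Z$. Let $x$ have independent entries, equal to $L^{-1/2}$ with probability $L/M$ and to zero otherwise, and let $y=(Z^Tx)_+$. Expectations now refer to $x$ only.

The variable $(Z^Tx)_n$ has variance $(\rho+o(1))/N$, mean $\prec\sqrt L/M$, and summands $\prec(LM)^{-1/2}$. Hence $\mathbb E\|y\|^2=\rho/2+o(1)$ and $\mathbb Ey_n=O(M^{-1/2})$. Let $z_{mn}$ be $(Z^Tx)_n$ without its $m$-th summand. By the Berry–Esseen theorem,

$$\mathbb P(z_{mn}>-t)=\tfrac12+O(L^{-1/3})\quad\text{for }|t|\le\|Z\|_\infty/\sqrt L.$$

Therefore

$$\operatorname{Cov}(x_m,y_n)=\frac{\sqrt L}M\Big(1-\frac LM\Big)\int_0^{Z_{mn}/\sqrt L}\mathbb P(z_{mn}>-t)\,dt=\frac{Z_{mn}+o(M^{-1/2})}{2M}.$$

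Consequently,

$$A=2M\,\mathbb E[xy^T]+\mathbf 1f^T+F,\qquad f=\mu\mathbf 1-2\sqrt L\,\mathbb Ey,\qquad\|F\|_\infty=o(M^{-1/2}).$$

Move $\|F\|_\infty\mathbf 1\mathbf 1^T$ from the second term to the third. Since $\mu\gg\sqrt{L/M}$, all three terms are then nonnegative.

- The first is a finite sum of rank-one terms of total weight $2M\,\mathbb E\|x\|\|y\|\le(\sqrt{2\rho}+o(1))M$, as $\mathbb E\|x\|^2=1$.
- The second has rank one and weight $O(pM)$.
- The third, split into its rows, has weight $o(M)$.

By Carathéodory's theorem, $MN+1$ terms suffice with the same total weight. Thus every solution of (2) has $W\le(\sqrt{2\rho}+o(1))M$.

On the other hand, $\|A-Z\|_*=o(M)$, so Lemma 3(a) gives $\langle Z,A\rangle=\rho M+o(M)$. By (6), (7) and (8),

$$\rho M\le\sqrt{\rho/2}\;W-\big(\sqrt{\rho/2}-1\big)\sum_{l=1}^rW_l(\tfrac12)+o(M).$$

Both claims follow. ∎

### E. Exact recovery

We now correct $Y_0$ into an exact certificate. Define

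$$\mathcal T_l=\{fv_l^T+u_lg^T:\operatorname{supp}f\subset S_l,\ \operatorname{supp}g\subset T_l\},$$

and let $P_l$ be the orthogonal projection onto $\mathcal T_l$. For $\Phi=(\Phi_l)\in\bigoplus_l\mathcal T_l$, put $\|\Phi\|_2^2=\sum\|\Phi_l\|_F^2$ and $\|\Phi\|_\infty=\max\|\Phi_l\|_\infty$. With $\Pi$ denoting the projection onto $\mathbf 1^\perp$, let

$$\mathcal L\Phi=\Pi\Big(\sum_l\Phi_l\Big)\Pi,\qquad(\mathcal E\Phi)_l=\Phi_l-P_l\mathcal L\Phi.$$

*Lemma 5:* The operator norm of $\mathcal E$ with respect to $\|\cdot\|_2$ is $\prec\sqrt p$.

*Proof:* The operator $\mathcal E$ is self-adjoint, with quadratic form $\|\Phi\|_2^2-\|\mathcal L\Phi\|_F^2$. Write $\Phi_l=f_lv_l^T+u_lg_l^T$ with $g_l\perp v_l$. Let $F,G$ have columns $f_l,g_l$, scaled so that $\|F\|_F^2+\|G\|_F^2=1$. Then $\|\Phi\|_2^2-1\prec\sqrt p$, and

$$\mathcal L\Phi=\Pi(F\tilde V^T+\tilde UG^T)\Pi.$$

The rows and columns of $F$ have $O(k)$ nonzero entries, and $\|\tilde V^T\mathbf 1\|_\infty\prec1$. So $\|F\tilde V^T\mathbf 1\|$ and $\|\tilde VF^T\mathbf 1\|$ are $\prec\sqrt k$, and likewise for $\tilde UG^T$. Removing the projections $\Pi$ therefore causes a Frobenius error $\prec\sqrt p$. It remains to estimate two squares and a cross term.

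Row $m$ of $F$ is supported on $\{l:m\in S_l\}$, which is independent of $V$. The Gram matrix of the corresponding columns of $\tilde V$ has mean $(1-O(p))I$. It is a sum of $N$ independent positive semidefinite terms of norm $\prec p$. By (T3), its distance from $I$ is $\prec\sqrt p$. Hence $\|F\tilde V^T\|_F^2-\|F\|_F^2\prec\sqrt p$, and likewise for $G$.

The cross term is

$$\langle F\tilde V^T,\tilde UG^T\rangle=\sum_{l,j}(f_l^T\tilde u_j)(\tilde v_l^Tg_j).$$

Since $|\tilde v_l^Tg_l|=\mu_v|\mathbf 1^Tg_l|=O(p)\|g_l\|$, the terms with $l=j$ contribute $O(p)$. The remaining sum is a bilinear form in $F,G$ with matrix $[\Xi_1,\dots,\Xi_N]$. Here $\Xi_n$ has rows $(m,l)$ with $m\in S_l$, columns $j$, and entries

$$\mathbb 1\{j\ne l,\ n\in T_j\}\,\tilde u_{mj}\tilde v_{nl}.$$

The submatrix of $\tilde U$ with rows $S_l$ and columns $\{j\ne l:n\in T_j\}$ has size $O(k)\times O(k)$, and its entries are independent of these index sets. By (T3) its norm is $\prec\sqrt p$. Since $\sum_l\tilde v_{nl}^2=O(1)$, we get $\|\Xi_n\|^2\prec p$.

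Given $U$, the $\Xi_n$ are independent. The matrix $\mathbb E\,\Xi_n\Xi_n^T$ is block diagonal in $l$, with norm at most $p\|\tilde U\|^2/N$. By (T3), $\|\sum_n\Xi_n\Xi_n^T\|\prec p$. So the cross term is $\prec\sqrt p$. ∎

*Theorem 2:* Let $\sigma=0$, $\rho<2$ and $6/13<\zeta<1/2$. Then, simultaneously for all $R\ge r$ and all positive strengths, every solution of (2) is the true factorization. That is, each nonzero term is a multiple of some $u_lv_l^T$, and the terms belonging to part $l$ add up to $d_lu_lv_l^T$.

*Proof:* *Step 1: the correction.* Put $\Phi^0_l=\hat u_l\hat v_l^T-P_lY_0$. If $X$ is restricted to $S_l\times T_l$, then

$$P_lX=\hat u_l\hat u_l^TX+X\hat v_l\hat v_l^T-\hat u_l\hat u_l^TX\hat v_l\hat v_l^T.$$

Thus $\|P_lX\|_\infty=O(\|X\|_\infty)$. By Lemma 4(b), $\|\Phi^0\|_\infty\prec\sqrt p/k$, and so $\|\Phi^0\|_2\prec\sqrt k$.

Each position lies in $O(\tau)$ rectangles, and $\|\Phi_l\|_\infty=O(k^{-1/2})\|\Phi_l\|_F$ on $\mathcal T_l$. Hence

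$$\|\mathcal L\Phi\|_\infty,\ \|\mathcal E\Phi\|_\infty=O(\tau)\|\Phi\|_\infty,\qquad\|\mathcal L\Phi\|_\infty=O(\sqrt p)\|\Phi\|_2.$$

Define $\Delta=\sum_{j\ge0}\mathcal L\mathcal E^j\Phi^0$ and $Y=Y_0+\Delta$. The series converges by Lemma 5, and $P_lY=\hat u_l\hat v_l^T$ for all $l$. We bound the terms $j\le2$ by the first estimates, and the others by the last estimate and Lemma 5. This gives

$$k\|\Delta\|_\infty\prec\tau^3\sqrt p+p^2k^{3/2}=O(M^{3-13\zeta/2}).$$

So $\|\Delta\|_\infty=o(1/k)$. With Lemma 4(b), we obtain

$$Y\hat v_l=\hat u_l\ \text{ on }S_l,\qquad Y\hat v_l\le-c/\sqrt k\ \text{ outside }S_l,\tag{11}$$

and likewise for $Y^T\hat u_l$. Also $Y=Z+\varepsilon Z'+\Omega$, where the entries of $\Omega$ lie in $[-2\varepsilon/k,-\varepsilon/(2k)]$.

*Step 2: pairs close to a part.* Let $(x,y)$ be $\eta$-close to part $l$. Write

$$x=s\hat u_l+\bar x,\qquad y=t\hat v_l+\bar y,\qquad\bar x\perp\hat u_l,\quad\bar y\perp\hat v_l.$$

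Split $\bar x=x^{\rm in}+x^{\rm out}$ into its entries inside and outside $S_l$, and split $\bar y$ likewise. Then $x^{\rm out},y^{\rm out}\ge0$. Put $\psi=(\|x^{\rm out}\|_1+\|y^{\rm out}\|_1)/\sqrt k$. By (11),

$$x^TYy\le1-\tfrac12(\|\bar x\|^2+\|\bar y\|^2)-c\psi+\bar x^TY\bar y.\tag{12}$$

We bound the last term. On $S_l\times T_l$, the matrices $\tilde u_j\tilde v_j^T$ with $j\ne l$ are independent and centered given part $l$. They have norms $\prec p$ and total variance $O(p)$. By (T3), their sum has norm $\prec\sqrt p$, and the same holds with primes. So the restriction of $Y$ to $S_l\times T_l$ is $\hat u_l\hat v_l^T+o(1)$ in spectral norm, which gives

$$(x^{\rm in})^TYy^{\rm in}=o(1)\|\bar x\|\|\bar y\|.$$

Next, all real vectors $f,g$ satisfy

$$|f^T(Z+\varepsilon Z')g|\le o(1)\|f\|\|g\|+O\Big(\frac{\|f\|_1\|g\|}{\sqrt k}+\frac{\|f\|\|g\|_1}{L\sqrt k}\Big).\tag{13}$$

Indeed, take $\|f\|=\|g\|=1$. If one of them is outside $\mathcal K(kL^2)$, the spectral norm bound suffices. Otherwise use Lemma 2 with $\|a\|_1,\|a'\|_1=O(\|f\|_1/\sqrt k)$ and $\|b\|_\infty,\|b'\|_\infty=O(1)$.

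Apply (13) to $(x^{\rm out},\bar y)$, and its transposed version to $(x^{\rm in},y^{\rm out})$. The inside vectors have $O(k)$ entries, and $(x^{\rm out})^T\Omega y^{\rm out}\le0$. The two mixed terms of $\Omega$ are $O(\eta)\psi$. Altogether,

$$\bar x^TY\bar y\le o(1)\|\bar x\|\|\bar y\|+O(\eta)\psi.$$

For a sufficiently small constant $\eta$, (12) now gives $x^TYy<1$ unless $(x,y)=(\hat u_l,\hat v_l)$.

*Step 3: all other pairs.* If $\|x\|_1\|y\|_1/k$ exceeds a large constant, the term $\Omega$ makes $x^TYy$ negative. Otherwise $x^T\Delta y=o(1)$, and Lemma 4(a) gives $x^TYy<1$.

Thus $x^TYy\le1$ for all pairs, with equality exactly at the parts. Every exact factorization satisfies

$$W\ge\sum_iw_ix_i^TYy_i=\langle Y,A\rangle=\sum_ld_l\|u_l\|\|v_l\|.$$

The true factorization attains equality, and equality forces every nonzero term to be a multiple of a part. The parts are linearly independent by Lemma 5, so their weights are determined. ∎

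### F. The critical parameter for noisy data

*Theorem 3:* Fix $\sigma\ge0$ and $\lambda>0$.

(a) Let $q(\lambda)<2\lambda^2$ and $r<R=O(M)$. Every factorization with $J_\lambda\le\min J_\lambda+o(M)$ recovers the parts with weights $(d_l-\lambda)_+$, and satisfies $\|A-BC\|_F^2=(q(\lambda)+o(1))M$.

(b) Let $q(\lambda)>2\lambda^2$ and $R>r+M$. Every minimizer of $J_\lambda$ has $W_0(\frac12)\ge cM$.

*Proof:* Define $Z$ with $h_l=\min(d_l/\lambda,1)$ and $\omega=1/\lambda$, so that $Q=q(\lambda)/\lambda^2$. Put

$$d_l^*=(d_l-\lambda)_+,\qquad D^*=\operatorname{diag}(d_l^*),\qquad X^*=UD^*V^T+\lambda\mu_u\mu_v\|h\|_1\mathbf 1\mathbf 1^T.$$

This is a factorization with $r+1$ terms, the last of which has weight $O(pM)$. Let $J^*$ be its objective value after rescaling. Expanding $U$ and $V$ around their means gives

$$\|A-X^*-\lambda Z\|_F=O(\sqrt{pM}),\qquad\|X^*-\tilde UD^*\tilde V^T\|_*=o(M).\tag{14}$$

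The inner product of $E$ with an independent matrix of Frobenius norm $O(\sqrt M)$ has variance $O(1)$. Hence Lemma 3(a) and the identity $h_ld_l^*=d_l^*$ give

$$\|Z\|_F^2=QM+o(M),\qquad\langle Z,X^*\rangle=\sum_ld_l^*+o(M).$$

Let $X=BC$ satisfy $J_\lambda(B,C)=O(M)$. Then $W=O(M)$ and (6) holds. Expanding the square around $X^*$ yields

$$J_\lambda(B,C)-J^*\ge\tfrac12\|X-X^*\|_F^2+\lambda\sum_iw_i(1-x_i^TZy_i)-o(M).\tag{15}$$

(a) The left side of (15) is at most $o(M)$. Spread terms have total weight $o(M)$. Thin terms satisfy $1-x_i^TZy_i\ge c$ by (7), and regular terms satisfy (8). We conclude that

$$\|X-X^*\|_F^2=o(M),\qquad W=\langle Z,X\rangle+o(M)=\sum_ld_l^*+o(M).$$

This proves the formula for the residual. It also follows that all but $o(M)$ of the weight lies on regular terms with $a^Tb=1-o(1)$. Below, $i$ ranges over these terms only.

For each of them, let $z_i\ge0$ be the normalization of whichever of $a,b$ has the smaller $\ell_1$ norm. By (10), $x_i=\tilde Uz_i+o(1)$ and $y_i=\tilde Vz_i+o(1)$. It remains to exclude mixtures of several parts, that is, to show that most $z_i$ are nearly coordinate vectors.

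Put $\Gamma=\sum_iw_iz_iz_i^T$. This matrix has $O(RL^{30})$ nonzero entries, and $\|\Gamma\|_1=O(M)$ by (6) and (9). Since $\|X-X^*\|_*\le\sqrt M\|X-X^*\|_F$, (14) gives $\|\tilde U(\Gamma-D^*)\tilde V^T\|_*=o(M)$. By Lemma 3(b), there is a set $H$ of size $o(M)$ with

$$\sum_{l\notin H}(\Gamma_{ll}-d_l^*)^2+\sum_{l,j\notin H,\ l\ne j}\Gamma_{lj}^2=o(M).\tag{16}$$

Also $\operatorname{tr}\Gamma=\sum d_l^*+o(M)$. As in Theorem 1(a), it follows that

$$\sum_l|\Gamma_{ll}-d_l^*|=o(M),\qquad\sum_{l\in H}\Gamma_{ll}=o(M).$$

Put $s_i=\sum_{l,j\notin H,\ l\ne j}z_{il}^2z_{ij}^2\le1$. As the $z_i$ are nonnegative, (16) gives $\sum_iw_i^2s_i=o(M)$. Therefore

$$\sum_iw_i(1-\|z_i\|_\infty^2)\le\sum_iw_i\Big(1-\sum_lz_{il}^4\Big)\le2\sum_{l\in H}\Gamma_{ll}+\Big(R\sum_iw_i^2s_i\Big)^{1/2}=o(M).$$

So all but $o(M)$ of the weight lies on terms for which $z_i$ is within $o(1)$ of a coordinate vector. Hence $W_0(\eta)+\sum_l|W_l(\eta)-\Gamma_{ll}|=o(M)$, which proves (4).

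(b) Put $\kappa=\sqrt{Q/2}>1$. By Lemma 1, $\|(Z^Te_m)_+\|=\kappa+o(1)$ for every $m$. Add to $X^*$ the $M$ terms with directions $e_m$ and $(Z^Te_m)_+$, each with weight $w=\lambda(\kappa-1)$. They occupy different rows, so the objective changes by

$$M\big(-w\lambda\kappa+\tfrac12w^2+\lambda w\big)+o(M)=-\tfrac12w^2M+o(M).$$

By (15), every minimizer has $\sum_iw_i(x_i^TZy_i-1)\ge cM$. The spread and regular terms contribute at most $o(M)$ to this sum. Since $\|Z\|=O(1)$, the thin terms have total weight at least a constant times $M$, and they are close to no part. ∎

### G. The convergence of the parameter sequence

*Theorem 4:* Let $\sigma>0$, $r<R=O(M)$ and $0<\gamma<\sqrt2$. Let $\lambda_*>\lambda_c$ be the solution of $q(\lambda)=\gamma^2\lambda^2$. The sequence $\lambda^{(j)}$ of Algorithm 1 is monotone, and its limit satisfies $\hat\lambda=\lambda_*+o(1)$. Every minimizer of $J_{\hat\lambda}$ recovers the parts with weights $(d_l-\lambda_*)_+$.

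*Proof:* Write the update as $\lambda^{(j+1)}=\varphi_M(\lambda^{(j)})$. Comparing the optimality inequalities for two parameters shows that the residual of a global minimizer is nondecreasing in $\lambda$. It is also at most $\|A\|_F$. So the sequence is monotone and converges.

By Theorem 3(a), for each fixed $t>\lambda_c$,

$$\varphi_M(t)=\varphi(t)+o(1),\qquad\varphi(t)=\sqrt{q(t)}/\gamma.$$

Here $\varphi(t)>t$ for $t<\lambda_*$ and $\varphi(t)<t$ for $t>\lambda_*$. Equation (14) with $\lambda=1$, together with $\|Z\|=O(1)$, gives $\lambda^{(0)}=\varphi(1)+o(1)$. Since $q\le q(1)$, we have $\varphi(1)\ge\lambda_*$.

Fix $0<\delta<\lambda_*-\lambda_c$. Then $\varphi_M(\lambda_*-\delta)>\lambda_*-\delta$, so no iterate falls below $\lambda_*-\delta$.

For the upper bound, choose $t_0>\varphi(1)$ and put $t_{j+1}=(t_j+\varphi(t_j))/2$. This deterministic sequence decreases to $\lambda_*$, so $t_n<\lambda_*+\delta$ for some fixed $n$. With probability tending to one, $\varphi_M(t_j)\le t_{j+1}$ for all $j\le n$. Hence $\lambda^{(j)}\le t_n$ for all $j\ge n$.

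Thus $\hat\lambda=\lambda_*+o(1)$. Minimizers for both parameters have $W=O(M)$. A minimizer of $J_{\hat\lambda}$ therefore minimizes $J_{\lambda_*}$ up to $o(M)$, and Theorem 3(a) applies. ∎

## V. DISCUSSION ON THE RECOVERY THRESHOLD

For unit strengths, $q(\lambda)=\sigma^2+\rho\lambda^2$ when $\lambda\le1$. Theorem 3(a) then gives positive weights for some $\lambda$ exactly when $\rho+\sigma^2<2$. Algorithm 1 finds such a parameter whenever $\sigma>0$ and $\rho+\sigma^2<\gamma^2$. As $\gamma$ approaches $\sqrt2$, it covers the entire region.

The scalar version of the rule in [1] replaces $\lambda$ by a fixed multiple $\gamma_0$ of $\|A-BC\|_F^2/\|B\|_F^2$. For unit strengths, Theorem 3 shows that on $(\lambda_c,1)$ this map tends to

$$\frac{\gamma_0(\sigma^2+\rho\lambda^2)}{\rho(1-\lambda)}.$$

For small $\sigma$, the smaller fixed point of this expression is $O(\sigma^2)$, which is below $\lambda_c=\sigma/\sqrt{2-\rho}$. The larger one is repelling. So the limiting map has no attracting fixed point in the recovery interval, which is why Algorithm 1 uses different coordinates.

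Overlap between the parts is essential for the constant $2$. If $1/2<\zeta<1$, $\sigma=0$ and all $d_l=1$, then $\|A\|_F^2=(1+o(1))r$. Splitting $A$ into its rows then costs at most $(1+o(1))\sqrt{rM}$, which is less than $r$ as soon as $\rho>1$.

Three questions remain. For $\zeta\le6/13$ we have proved recovery only in the sense of (4). Theorem 3(a) assumes $R=O(M)$. Finally, we do not know whether update rules such as those of [1] reach the global minimizers in this model.

## VI. CONCLUSION

For sparse overlapping random parts, Tikhonov regularization makes NMF identifiable without knowledge of the number of parts, up to the sharp limit $r=2\min(M,N)$. With noise, recovery holds above an explicit critical parameter, and an L-curve iteration selects such a parameter from the data alone.
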